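\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Finite time stability of tempered fractional delay systems\\
beyond the Lipschitz condition: sharp worst-case growth thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite time stability of the exponentially weighted tempered
fractional system of Zitane and Torres, with order $\alpha\in(0,1)$,
tempering $\rho>0$ and delay $\tau>0$. The global Lipschitz condition is
replaced by continuous nondecreasing gains $a(r)$ and $b(r)$ for the present
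and the delayed state. We give an explicit criterion that does not depend on
the time horizon. It yields a bound for every ball of initial data if $a$
satisfies the fractional Osgood condition and $b(r)\le\exp(c\sqrt{\log r})$
for large $r$, with $c<\sqrt{8\rho\tau}$. In the worst case over all systems
with the given gains, the Osgood condition is necessary and the conclusion
fails for $c=\sqrt{8\rho\tau}$. Under two additional monotonicity
assumptions, such bounds exist if and only if the Osgood condition holds and
an explicit second order linear equation is oscillatory. If
$a(r)/(\log r)^\alpha\to a_0<\infty$ and
$\log b(r)/\sqrt{8\rho\tau\log r}\to\sin\beta$ with $0\le\beta<\pi/2$, then
the best such bound for data of size $\xi\to\infty$ is $\xi^{\nu+o(1)}$, where
$\nu=\exp(\alpha a_0^{1/\alpha}/\rho+4\beta\tan\beta)$. Two examples close
the paper.
\end{abstract}


\section{Introduction}

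Tempered fractional operators have a power law kernel with an exponential
cutoff. They describe memory that is long at intermediate time scales and
fades at large ones \cite{SMC}. For a system with memory and delay, the size
of the transient often matters more than the eventual decay. Finite time
stability measures this transient: initial data of norm less than $\xi$ must
produce trajectories of norm less than $\varepsilon$ on a prescribed interval
$[0,T]$.

For fractional delay systems without tempering, tests for this property have
been derived from Gr\"onwall type inequalities and the method of steps
\cite{DuJia,LS}, from Halanay inequalities \cite{NNT}, and from delayed
Mittag-Leffler matrices \cite{EWH}; see also \cite{DuLu}. A Henry--Gr\"onwall
inequality for tempered integrals is proved in \cite{MB}, and nonlinear
versions with delay are given in \cite{WFL}.

The closest earlier work is that of Zitane and Torres \cite{ZT}, who consider
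\[
{}^T\!D_0^{\alpha,\rho}y(t)
=e^{-\rho t}\bigl(Ay(t)+By(t-\tau)+f(t,y(t),y(t-\tau))\bigr).
\]
They prove a delay dependent criterion \cite[Theorem~1]{ZT} and a delay
independent one \cite[Theorem~2]{ZT}, and they carry both methods over to
proportional derivatives in \cite{ZT2}. These criteria need a globally
Lipschitz $f$, they require $\varepsilon/\xi$ to be exponentially large in
$T$, and they are only sufficient. Necessary conditions are named in
\cite{ZT} as a topic for future work.

We remove both the Lipschitz hypothesis and the dependence on $T$, and we
determine how far this can be done. Our assumption is
\[
\|Au+Bv+f(t,u,v)\|\le a(\|u\|)\|u\|+b(\|v\|)\|v\|,
\]
with positive, continuous, nondecreasing gains $a$ and $b$. The systems of
\cite{ZT} have constant gains. Let $\varepsilon_*(\xi)\le\infty$ be the best
bound that is valid for all $T$ and for all systems with given gains. We prove
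the following.
\begin{itemize}
\item If $\int^\infty r^{-1}a(r)^{-1/\alpha}\dd r=\infty$ and
$\limsup_{r\to\infty}\log b(r)/\sqrt{\log r}<\sqrt{8\rho\tau}$, then
$\varepsilon_*(\xi)$ is finite for every $\xi$, with an explicit estimate. If
the integral converges, or if $\log b(r)\ge\sqrt{8\rho\tau\log r}$ for large
$r$, then $\varepsilon_*(\xi)=\infty$ for large $\xi$
(Theorem~\ref{th:free} and Corollary~\ref{cor:threshold}).
\item If $a(r)/(\log r)^\alpha$ has a finite limit and
$\log b(r)/\sqrt{\log r}$ has a limit below $\sqrt{8\rho\tau}$, we compute
$\lim_{\xi\to\infty}\log\varepsilon_*(\xi)/\log\xi$ in closed form
(Theorem~\ref{th:exponent}).
\item Under two eventual monotonicity assumptions, which hold for all
logarithmico-exponential gains, we give a necessary and sufficient condition
for $\varepsilon_*$ to be finite everywhere. It also decides the critical
case (Theorem~\ref{th:iff}).
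\end{itemize}
All statements of optimality concern the class of systems with given gains.
An individual system may behave better.

We borrow two ideas. The integral condition on $a$ is the known Osgood test
for blow-up in Abel--Volterra equations, and the use of geometric levels of
the solution comes from that theory \cite{BO,FLLX,Myd}. The comparison
equation to which we reduce the delayed term is an orbit equation of
Li\'enard type. For Li\'enard systems, the constant $\sqrt8$ goes back to
Filippov \cite{Fil}, while the critical case and its relation to equations of
Euler type were studied by Hara and Sugie \cite{HS,SH}. To our knowledge, the
reduction of a fractional delay system to such an equation is new, as are the
resulting threshold, exponent and characterization.

Section~\ref{sec:2} collects the known facts that we use.
Section~\ref{sec:3} contains the results and their proofs: first a criterion
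on a bounded interval, then the horizon independent criterion, and then the
two optimality theorems. Section~\ref{sec:4} gives two examples, and
Section~\ref{sec:5} lists some remaining questions.


\section{Preliminaries}
\label{sec:2}

Throughout, $\alpha\in(0,1)$, $\rho>0$ and $\tau>0$ are fixed, and
$x^+=\max\{x,0\}$. We use an arbitrary norm on $\mathbb{R}^n$ and the induced
matrix norm. Comparisons with \cite{ZT}, where matrices are measured by their
largest singular values, refer to the Euclidean norm. The letter $C$ denotes
constants that may change from line to line.

\begin{definition}[See \cite{SMC,ZT}]
The Riemann--Liouville integral with initial point $t_0$ is
\[
I_{t_0}^\alpha v(t)=\frac{1}{\Gamma(\alpha)}\int_{t_0}^t(t-s)^{\alpha-1}v(s)\dd s.
\]
The Caputo tempered derivative is
${}^T\!D_0^{\alpha,\rho}v(t)=e^{-\rho t}\,{}^C\!D_0^\alpha[e^{\rho\,\cdot}v](t)$,
where ${}^C\!D_0^\alpha v=I_0^{1-\alpha}v'$ is the Caputo derivative.
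\end{definition}

\begin{lemma}[See \cite{GKMR}]
\label{lem:ML}
The function $E_\alpha(x)=\sum_{k\ge0}x^k/\Gamma(\alpha k+1)$ satisfies
$E_\alpha(x^\alpha)\sim e^x/\alpha$ as $x\to+\infty$. In particular,
$\log E_\alpha(x^\alpha)\ge x-C$ for all $x\ge0$.
\end{lemma}

Let $p$ be continuous on a half-line $[\sigma_0,\infty)$. We call $p$
\emph{oscillatory} if every solution of $\varphi''+p(\sigma)\varphi=0$ has
arbitrarily large zeros, and \emph{nonoscillatory} otherwise.

\begin{lemma}[Criteria of Wintner and Kneser {\cite[Chapter~XI]{Hartman}}]
\label{lem:Wintner}
The function $p$ is nonoscillatory if and only if
$\chi'+\chi^2+p\le0$ has a $C^1$ solution on some half-line. It is
oscillatory if $\liminf_{\sigma\to\infty}\sigma^2p(\sigma)>1/4$, and
nonoscillatory if $\sigma^2p(\sigma)\le1/4$ for large $\sigma$.
\end{lemma}


\section{Main Results}
\label{sec:3}

Let $F(t,u,v)=Au+Bv+f(t,u,v)$, where $f$ is continuous on
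$[0,\infty)\times\mathbb{R}^n\times\mathbb{R}^n$. We consider
\begin{equation}
\label{sys}
\begin{cases}
{}^T\!D_0^{\alpha,\rho}y(t)=e^{-\rho t}F(t,y(t),y(t-\tau)), & t\ge0,\\
y(t)=\omega(t), & t\in[-\tau,0],
\end{cases}
\end{equation}
with $\omega$ continuous and $\|\omega\|_C=\max_{[-\tau,0]}\|\omega\|$.
Our standing hypothesis is
\begin{equation}
\label{G}
\|F(t,u,v)\|\le a(\|u\|)\|u\|+b(\|v\|)\|v\|,
\end{equation}
where the \emph{gains} $a,b:[0,\infty)\to(0,\infty)$ are continuous and
nondecreasing. The fractional Osgood condition, which is not a standing
hypothesis, reads
\begin{equation}
\label{O}
\int_1^\infty\frac{\dd r}{r\,a(r)^{1/\alpha}}=\infty.
\end{equation}

\begin{remark}
\label{rem:Lip}
In \cite{ZT} one assumes $f(t,0,0)=0$ and
$\|f(t,u,v)-f(t,\bar u,\bar v)\|\le L_f(\|u-\bar u\|+\|v-\bar v\|)$ with
$L_f>0$. Then \eqref{G} holds with the constants $a=\|A\|+L_f$ and
$b=\|B\|+L_f$. The systems of \cite{ZT2} with proportionality parameter
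$\mu<1$ also have the form \eqref{sys}, with $\rho=(1-\mu)/\mu$ and
$\mu^{-\alpha}F$ in place of $F$.
\end{remark}

As in \cite{ZT}, a solution of \eqref{sys} is a continuous function that
equals $\omega$ on $[-\tau,0]$ and satisfies
\begin{equation}
\label{mild}
y(t)=e^{-\rho t}\Bigl(\omega(0)
+I_0^\alpha\bigl[F(\cdot,y,y_\tau)\bigr](t)\Bigr),\qquad t\ge0,
\end{equation}
where $y_\tau=y(\cdot-\tau)$. On each step $[k\tau,(k+1)\tau]$, this is a
Volterra equation with continuous nonlinearity. Hence solutions exist
locally, each one has a noncontinuable extension, and a noncontinuable
solution is either global or unbounded on a bounded interval
\cite[Chapter~12]{GLS}. All solutions below are noncontinuable. We do not
need uniqueness.

\begin{definition}
Let $0<\xi\le\varepsilon$ and $T\in(0,\infty]$. Put $J=[0,T]$, or
$J=[0,\infty)$ if $T=\infty$. System \eqref{sys} is \emph{finite time stable}
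with respect to $\{\xi,\varepsilon,J\}$ if every solution with
$\|\omega\|_C<\xi$ exists on $J$ and satisfies $\|y(t)\|<\varepsilon$ there.
We denote by $\varepsilon_*(\xi,T)$ the infimum of the numbers $\varepsilon$
for which this holds for every continuous $F$ obeying \eqref{G}, with
$\inf\emptyset=\infty$. We write
$\varepsilon_*(\xi)=\varepsilon_*(\xi,\infty)$.
\end{definition}

We begin with the classical comparison argument, in the form that we need.

\begin{lemma}
\label{lem:comp}
Let $T<\infty$, and let $U:[-\tau,T]\to[\xi,\infty)$ be nondecreasing and
left-continuous, with
\begin{equation}
\label{super}
U(t)\ge\xi+e^{-\rho t}I_0^\alpha\bigl[a(U)U+b(U_\tau)U_\tau\bigr](t),
\qquad 0<t\le T.
\end{equation}
Then every solution with $\|\omega\|_C<\xi$ exists on $[0,T]$ and satisfies
$\|y\|<U$ there.
\end{lemma}

\begin{proof}
The function $U$ is lower semicontinuous. If $\|y(t)\|\ge U(t)$ for some
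$t\le T$, there is therefore a first such $t$, and it is positive. At this
$t$, relations \eqref{G}, \eqref{mild}, \eqref{super} and
$\|\omega(0)\|<\xi$ give $\|y(t)\|<U(t)$, a contradiction. The bound also
excludes blow-up in $[0,T]$.
\end{proof}


\subsection{Time delay dependent criterion}

Fix positive numbers $\delta_0,\delta_1,\delta_2,\ell$ with
\begin{equation}
\label{delta}
\delta_0+\frac{\delta_1}{1-e^{-\ell}}+\delta_2\le1,
\end{equation}
for instance $\delta_0=\delta_1=\delta_2=1/4$ and $\ell=\log2$. Define
\[
K(w)=\left(\frac{a(e^{w+\ell})}{\delta_1}\right)^{1/\alpha},\quad
H(w)=\log\frac{b(e^w)}{\delta_2\rho^\alpha},\quad
\Omega(w)=\int_0^w\frac{\dd v}{K(v)},\quad
\theta(t)=\frac{\alpha}{\rho}\bigl(1-e^{-\rho t/\alpha}\bigr).
\]
The functions $K$ and $H$ are continuous and nondecreasing, and \eqref{O} is
equivalent to $\Omega(\infty)=\infty$. Since $\theta$ is concave,
$\theta(t)-\theta(s)\le\theta'(s)(t-s)$. As $\theta'(s)^\alpha=e^{-\rho s}$,
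it follows that
\begin{equation}
\label{kernel}
e^{-\rho s}(t-s)^{\alpha-1}\le(\theta(t)-\theta(s))^{\alpha-1}\theta'(s),
\qquad 0\le s<t.
\end{equation}
The next lemma replaces \eqref{super} by two conditions that contain no
fractional integral.

\begin{lemma}
\label{lem:barrier}
Let $T<\infty$, and let $w:[-\tau,T]\to\mathbb{R}$ be nondecreasing and
left-continuous, with $w(-\tau)\ge\log(\xi/\delta_0)$. Assume that
\begin{align}
\Omega(w(t))-\Omega(w(s))&\ge\theta(t)-\theta(s), && 0\le s\le t\le T,
\label{B1}\\
w(t)-w(t-\tau)&\ge H(w(t-\tau))-\rho t, && 0<t\le T.
\label{B2}
\end{align}
Then \eqref{sys} is finite time stable with respect to
$\{\xi,e^{w(T)},[0,T]\}$.
\end{lemma}

\begin{proof}
We verify \eqref{super} for $U=e^w$. Fix $t\in(0,T]$, and note that
$\xi\le\delta_0U(t)$. By \eqref{B2},
$b(U_\tau(s))U_\tau(s)\le\delta_2\rho^\alpha e^{\rho s}U(t)$ for $0<s\le t$.
Thus
\[
e^{-\rho t}I_0^\alpha[b(U_\tau)U_\tau](t)
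\le\delta_2U(t)\frac{\rho^\alpha}{\Gamma(\alpha)}
\int_0^\infty e^{-\rho x}x^{\alpha-1}\dd x=\delta_2U(t).
\]
For the remaining term, split $[0,t]$ into the intervals
\[
S_j=\{s\in[0,t]:\ w(t)-(j+1)\ell<w(s)\le w(t)-j\ell\},\qquad j=0,1,\dots
\]
If $S_j$ is not empty, then $s_j=\sup S_j$ belongs to $S_j$, by left
continuity. Put $K_j=K(w(t)-(j+1)\ell)$. For $s\in S_j$ we have
$a(U(s))\le\delta_1K_j^\alpha$, and \eqref{B1} gives
$\theta(s_j)-\theta(s)\le(w(s_j)-w(s))/K_j$. Therefore
\[
a(U(s))U(s)\le\delta_1e^{-j\ell}U(t)\,K_j^\alpha
e^{-K_j(\theta(s_j)-\theta(s))}.
\]
For $s<s_j$ we also have
$e^{-\rho t}(t-s)^{\alpha-1}\le e^{-\rho s}(s_j-s)^{\alpha-1}$. Apply
\eqref{kernel} with $s_j$ in place of $t$, and substitute
$x=\theta(s_j)-\theta(s)$:
\[
\frac{e^{-\rho t}}{\Gamma(\alpha)}\int_{S_j}(t-s)^{\alpha-1}a(U(s))U(s)\dd s
\le\delta_1e^{-j\ell}U(t)\frac{K_j^\alpha}{\Gamma(\alpha)}
\int_0^\infty x^{\alpha-1}e^{-K_jx}\dd x=\delta_1e^{-j\ell}U(t).
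\]
Summing over $j$ and using \eqref{delta}, we obtain \eqref{super}. Now apply
Lemma~\ref{lem:comp}.
\end{proof}

\begin{theorem}
\label{th:steps}
Assume \eqref{G}. Let $T<\infty$, $m=\lceil T/\tau\rceil$ and
$t_k=\min\{k\tau,T\}$. Suppose that the recursion
\begin{equation}
\label{rec}
w_0=\log\frac{\xi}{\delta_0},\qquad
\Omega(w_{k+1})=\Omega\bigl(w_k+(H(w_k)-\rho\tau k)^+\bigr)
+\theta(t_{k+1})-\theta(t_k)
\end{equation}
defines real numbers $w_1,\dots,w_m$, as it always does under \eqref{O}. If
$w_m\le\log\varepsilon$, then \eqref{sys} is finite time stable with respect
to $\{\xi,\varepsilon,[0,T]\}$.
\end{theorem}

\begin{proof}
Let $w=w_0$ on $[-\tau,0]$. On $(t_k,t_{k+1}]$, define $w(t)$ by the second
formula in \eqref{rec}, with $w(t)$ and $t$ in place of $w_{k+1}$ and
$t_{k+1}$. Then $w$ is nondecreasing and left-continuous, $w(t_k)=w_k$, and
\eqref{B1} holds. For $t\in(t_k,t_{k+1}]$ we have $w(t-\tau)\le w_k$, so
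\[
w(t)\ge w_k+H(w_k)-\rho\tau k\ge w(t-\tau)+H(w(t-\tau))-\rho t.
\]
This is \eqref{B2}, and Lemma~\ref{lem:barrier} applies.
\end{proof}

For constant gains, the recursion can be summed and $\ell$ can be taken as
large as we wish.

\begin{corollary}
\label{cor:Lip}
Under the hypotheses of Remark~\ref{rem:Lip}, let
$\delta_0,\delta_1,\delta_2>0$ have sum less than $1$, and let
$T\in(0,\infty]$. Then \eqref{sys} is finite time stable with respect to
$\{\xi,\varepsilon,J\}$ if
\begin{equation}
\label{Lipcrit}
\frac{1}{\delta_0}
\exp\left[\left(\frac{\|A\|+L_f}{\delta_1}\right)^{1/\alpha}\theta(T)\right]
\prod_{0\le k<T/\tau}
\max\left\{1,\frac{(\|B\|+L_f)e^{-\rho\tau k}}{\delta_2\rho^\alpha}\right\}
\le\frac{\varepsilon}{\xi}.
\end{equation}
\end{corollary}

\begin{remark}
The left side of \eqref{Lipcrit} is bounded in $T$, and its logarithm is
$O((\log\|B\|)^2)$ as $\|B\|\to\infty$. In both criteria of \cite{ZT}, the
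corresponding logarithm grows linearly in $T$ and like a power of $\|B\|$.
Thus \eqref{Lipcrit} is less restrictive on all long enough intervals,
although it need not be on short ones. For short intervals one may use the
sufficient condition
\[
E_\alpha\bigl(\lambda\,\theta(T)^\alpha\bigr)\le\varepsilon/\xi,
\qquad\lambda=a(\varepsilon)+b(\varepsilon).
\]
Indeed, by \eqref{kernel} and the identity
$\lambda I_0^\alpha[E_\alpha(\lambda x^\alpha)]=E_\alpha(\lambda x^\alpha)-1$,
the function $U(t)=\xi E_\alpha(\lambda\theta(t^+)^\alpha)\le\varepsilon$ then
satisfies \eqref{super}. Since $\theta(T)<T$, this condition is less
restrictive than that of \cite[Theorem~2]{ZT} for every $T$.
\end{remark}


\subsection{Time horizon independent criterion}

We now construct $w$ from an ordinary differential equation. Let
$\gamma(s)=0$ for $0\le s<\tau$ and $\gamma(s)=e^{-\rho(s-\tau)/\alpha}$ for
$s\ge\tau$, so that $\int_0^\infty\gamma=\alpha/\rho$.

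\begin{lemma}
\label{lem:ODE}
Let $R\ge\log(\xi/\delta_0)$, and let $G$ be continuous and nondecreasing
with $G\ge H+\rho\tau/2$ on $[R,\infty)$. Let $W$ be a noncontinuable
solution of
\begin{equation}
\label{ODE}
W'(s)=\frac1\tau\bigl(G(W(s))-\rho s\bigr)^++\gamma(s)K(W(s)),\qquad W(0)=R.
\end{equation}
If $W\le\log\varepsilon$, then \eqref{sys} is finite time stable with respect
to $\{\xi,\varepsilon,[0,\infty)\}$.
\end{lemma}

\begin{proof}
Solutions of \eqref{ODE} exist by Peano's theorem. They are continuous,
nondecreasing, and $C^1$ except at $s=\tau$. A bounded one is global. The
function $w(t)=W(t+\tau)$ satisfies $w'\ge\theta'K(w)$ for $t>0$, which gives
\eqref{B1}. Integrating \eqref{ODE} over $[t,t+\tau]$, we find
\[
w(t)-w(t-\tau)\ge G(W(t))-\rho(t+\tau/2)\ge H(w(t-\tau))-\rho t.
\]
So Lemma~\ref{lem:barrier} applies for every $T$.
\end{proof}

When $G$ is a subcritical multiple of $\sqrt w$, equation \eqref{ODE} without
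its last term has an explicit first integral. For $\beta\in[0,\pi/2)$ and
$z\ge0$, set
\[
\kappa(\beta)=e^{4\beta\tan\beta},\qquad
D(z)=1-z(2\sin\beta-z)^+,\qquad
S(z)=\int_z^\infty\frac{2(2\sin\beta-\zeta)^+}{D(\zeta)}\dd\zeta.
\]
Note that $\cos^2\beta\le D\le1$.

\begin{lemma}
\label{lem:integral}
Let $g$ be piecewise continuous, and let $W>0$ solve
$W'=\tau^{-1}(\sin\beta\sqrt{8\rho\tau W}-\rho s)^++g(s)$ on an interval
starting at $s=0$. Put $z=\rho s/\sqrt{2\rho\tau W}$ and $\Lambda=We^{S(z)}$.
Then
\[
(\log\Lambda)'=\frac{g}{W\,D(z)},\qquad
W\le\Lambda\le\kappa(\beta)W,\qquad
\Lambda(0)=\kappa(\beta)W(0),
\]
and $\Lambda=W$ whenever $z\ge2\sin\beta$.
\end{lemma}

\begin{proof}
Write $\eta=\rho/\sqrt{2\rho\tau W}$ and $d=(2\sin\beta-z)^+$, so that
$D=1-zd$. Then
\[
\frac{W'}{W}=2\eta d+\frac gW,\qquad
z'=\eta-\frac z2\frac{W'}{W}=\eta D-\frac{zg}{2W}.
\]
Hence $(\log\Lambda)'=W'/W-2dz'/D=(g/W)(1+zd/D)=g/(WD)$. The function $S$ is
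nonincreasing and vanishes for $z\ge2\sin\beta$. Finally, the substitution
$x=\zeta-\sin\beta$ gives
\[
S(0)=2\int_{-\sin\beta}^{\sin\beta}\frac{\sin\beta-x}{x^2+\cos^2\beta}\dd x
=4\beta\tan\beta.\qedhere
\]
\end{proof}

\begin{theorem}
\label{th:free}
Assume \eqref{G}. Let $R>0$ and $\beta\in[0,\pi/2)$ satisfy
$R\ge\log(\xi/\delta_0)$ and
\begin{equation}
\label{bcond}
b(r)\le\delta_2\rho^\alpha e^{-\rho\tau/2}
\exp\bigl(\sin\beta\sqrt{8\rho\tau\log r}\bigr)\qquad\text{for all }r\ge e^R.
\end{equation}
Then \eqref{sys} is finite time stable with respect to
$\{\xi,\varepsilon,[0,\infty)\}$, and hence on every interval $[0,T]$, if
\begin{equation}
\label{freecrit}
\int_{\kappa(\beta)R}^{\log\varepsilon}\frac{\dd w}{K(w)}
\ge\frac{\alpha\,\kappa(\beta)}{\rho\cos^2\beta}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{bcond}, we may take $G(w)=\sin\beta\sqrt{8\rho\tau w}$ in
\eqref{ODE}. Lemma~\ref{lem:integral}, with $g=\gamma K(W)$, gives
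\[
\Lambda'=\frac{\Lambda}{W}\,\frac{\gamma K(W)}{D(z)}
\le\frac{\kappa(\beta)}{\cos^2\beta}\,\gamma K(\Lambda),
\qquad\Lambda(0)=\kappa(\beta)R.
\]
Divide by $K(\Lambda)$ and integrate. By \eqref{freecrit}, we get
$W\le\Lambda\le\log\varepsilon$, and Lemma~\ref{lem:ODE} applies.
\end{proof}

\begin{remark}
\label{rem:decay}
A bound on $[0,\infty)$ implies exponential decay, since \eqref{mild} then
yields
\[
\|y(t)\|\le e^{-\rho t}\left(\xi
+\frac{(a(\varepsilon)+b(\varepsilon))\,\varepsilon\,t^\alpha}{\Gamma(\alpha+1)}\right).
\]
\end{remark}


\subsection{Optimal bound for large initial data}

Our lower bounds all come from one system. Take a unit vector $\mathbf e$,
let $F=(a(\|u\|)\|u\|+b(\|v\|)\|v\|)\,\mathbf e$ and
$\omega\equiv(\xi/2)\mathbf e$, and choose a solution for each $\xi$. It has
the form $u\,\mathbf e$, where $u=u^{\xi}>0$ equals $\xi/2$ on $[-\tau,0]$ and
\begin{equation}
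\label{ext}
u(t)=e^{-\rho t}\Bigl(\frac\xi2
+I_0^\alpha\bigl[a(u)u+b(u_\tau)u_\tau\bigr](t)\Bigr).
\end{equation}
If $\varepsilon_*(\xi,T)<\infty$, then $u$ exists on $J$ and
$u\le\varepsilon_*(\xi,T)$ there.

\begin{lemma}
\label{lem:lower}
Suppose that $u$ is global. For integers $N,k\ge0$, let $x_k$ be the minimum
of $\log u$ on $J_k=[(N+k)\tau-\tau/(k+1),\,(N+k)\tau]$. Then
\begin{equation}
\label{lowrec}
x_{k+1}\ge x_k+\log b(e^{x_k})-\rho\tau k-2\alpha\log(k+2)-C_N,
\end{equation}
where $C_N=\rho\tau(N+1)+\log(\Gamma(\alpha+1)/\tau^\alpha)$.
\end{lemma}

\begin{proof}
Let $t\in J_{k+1}$ and $h=\tau/((k+1)(k+2))$. For $s\in[t-h,t]$ we have
$s-\tau\in J_k$, and so $s\ge0$. Keeping only this part of the delayed term
in \eqref{ext}, we get
\[
u(t)\ge e^{-\rho\tau(N+k+1)}\frac{h^\alpha}{\Gamma(\alpha+1)}\,b(e^{x_k})e^{x_k}.
\]
Take logarithms and use $h\ge\tau/(k+2)^2$.
\end{proof}

The right side of \eqref{lowrec} is increasing in $x_k$. Thus $x_k$ stays
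above any sequence that starts below it and satisfies the reverse inequality.
To construct such sequences, we use the following fact, which is checked by
differentiating $\sqrt{8\rho\tau W}$. For $W>0$,
\begin{equation}
\label{incr}
\tau W'\le\sqrt{8\rho\tau W}\quad\Longrightarrow\quad
\sqrt{8\rho\tau W(s+\tau)}\le\sqrt{8\rho\tau W(s)}+4\rho\tau.
\end{equation}

\begin{theorem}
\label{th:exponent}
Suppose that, for some $a_0\in[0,\infty)$ and $\beta\in[0,\pi/2)$,
\[
\lim_{r\to\infty}\frac{a(r)}{(\log r)^\alpha}=a_0,\qquad
\lim_{r\to\infty}\frac{\log b(r)}{\sqrt{8\rho\tau\log r}}=\sin\beta.
\]
Then
\[
\lim_{\xi\to\infty}\frac{\log\varepsilon_*(\xi)}{\log\xi}
=\exp\left(\frac{\alpha}{\rho}\,a_0^{1/\alpha}+4\beta\tan\beta\right).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: upper bound.}
Fix $\lambda>a_0^{1/\alpha}$ and $\beta'\in(\beta,\pi/2)$. Choose
$\delta_1<1$ with $a_0<\delta_1\lambda^\alpha$, and then
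$\ell,\delta_0,\delta_2$ satisfying \eqref{delta}. Let
$R=\log(\xi/\delta_0)$. For large $\xi$, we have $K(w)\le\lambda w$ on
$[R,\infty)$, and \eqref{bcond} holds with $\beta'$. Let $W$ solve
\eqref{ODE} with $G(w)=\sin\beta'\sqrt{8\rho\tau w}$.
Lemma~\ref{lem:integral}, applied with $\beta'$, gives
$(\log\Lambda)'\le\lambda\gamma/D(z)$. Hence $W$ is bounded and global, and
by Lemma~\ref{lem:ODE},
\[
\log\varepsilon_*(\xi)\le\kappa(\beta')R\,
\exp\left(\lambda\int_0^\infty\frac{\gamma(s)}{D(z(s))}\dd s\right).
\]
For each $s$, $0\le z(s)\le\rho s/\sqrt{2\rho\tau R}\to0$ as $\xi\to\infty$.
By dominated convergence, the integral tends to $\alpha/\rho$. Letting
$\lambda\downarrow a_0^{1/\alpha}$ and $\beta'\downarrow\beta$ gives the
required bound on the upper limit. In particular, $u^\xi$ is global for
large $\xi$.

\emph{Step 2: growth caused by the present state.}
Fix an integer $N\ge2$, and define
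\[
Y(t)=\liminf_{\xi\to\infty}\frac{\min_{[t,N\tau]}\log u^\xi}{\log\xi},
\qquad0\le t\le N\tau.
\]
This is finite by Step~1, and $Y\ge1$ because $u(t)\ge e^{-\rho t}\xi/2$. Let
$h>0$ be so small that $xe^{-\rho x/\alpha}\ge he^{-\rho h/\alpha}$ for
$x\in[h,N\tau]$. Let $0\le t_0\le N\tau-h$, $L=\min_{[t_0,N\tau]}u$,
$c\in(0,1)$ and $t\in[t_0+h,N\tau]$. On $[t_0,t]$ we have both $u\ge L$ and,
by \eqref{ext}, $u\ge e^{-\rho t}a(L)I_{t_0}^\alpha u$. Hence
\[
u\ge(1-c)L+\mu I_{t_0}^\alpha u\quad\text{on }[t_0,t],
\qquad\text{where }\mu=ce^{-\rho t}a(L).
\]
Iteration gives $u(t)\ge(1-c)LE_\alpha(\mu(t-t_0)^\alpha)$. By
Lemma~\ref{lem:ML} and the choice of $h$,
\[
\log u(t)\ge\log L+(c\,a(L))^{1/\alpha}\,he^{-\rho(t_0+h)/\alpha}-C,
\]
with $C$ depending only on $c$ and $\alpha$. As $\xi\to\infty$, we have
$L\to\infty$ and $a(L)^{1/\alpha}=(a_0^{1/\alpha}+o(1))\log L$. Passing to the
limit, and then letting $c\uparrow1$, we obtain
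\[
Y(t_0+h)\ge Y(t_0)\bigl(1+a_0^{1/\alpha}h\,\theta'(t_0+h)\bigr).
\]
Iterate this with $h=(N-1)\tau/m$ and let $m\to\infty$. In the notation of
Lemma~\ref{lem:lower}, the result is
\begin{equation}
\label{phase1}
\liminf_{\xi\to\infty}\frac{x_0}{\log\xi}=Y((N-1)\tau)
\ge\exp\bigl(a_0^{1/\alpha}\theta((N-1)\tau)\bigr).
\end{equation}
If $\beta=0$, we finish by using $\log\varepsilon_*(\xi)\ge x_0$ and letting
$N\to\infty$.

\emph{Step 3: growth caused by the delayed state.}
Let $0<\beta'<\beta$ and $\kappa'=\kappa(\beta')$, and let $W$ solve
\[
\tau W'=\bigl(\sin\beta'\sqrt{8\rho\tau W}-\rho s\bigr)^+,\qquad W(0)=x_0.
\]
By Lemma~\ref{lem:integral}, $\Lambda\equiv\kappa'x_0$, so
$x_0\le W\le\kappa'x_0$. Define $s_*$ by
$\rho s_*=\sin\beta'\sqrt{8\rho\tau\kappa'x_0}$. For $s\ge s_*$ we have
$z\ge2\sin\beta'$, and hence $W(s)=\kappa'x_0$. For $s\le s_*$, the
expression $\sin\beta'\sqrt{8\rho\tau W}-\rho s$ is nonnegative. Indeed, if
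it were negative, then $W(s)=\Lambda=\kappa'x_0$, and so $s>s_*$. With
$W_k=W(k\tau)$, it now follows from \eqref{incr} that
\[
W_{k+1}\le W_k+\sin\beta'\sqrt{8\rho\tau W_k}+4\rho\tau-\rho\tau k,
\qquad 0\le k\le s_*/\tau.
\]
For large $\xi$, the difference
$\log b(e^{W_k})-\sin\beta'\sqrt{8\rho\tau W_k}$ is at least a fixed positive
multiple of $\sqrt{x_0}$. On the other hand,
$2\alpha\log(k+2)+C_N+4\rho\tau=O(\log x_0)$ for $k\le s_*/\tau$. So, for
large $\xi$, the sequence $W_k$ satisfies the reverse of \eqref{lowrec} in
this range. By induction, $x_k\ge W_k$ up to $k=\lfloor s_*/\tau\rfloor+1$,
where $W_k=\kappa'x_0$. Thus $\log\varepsilon_*(\xi)\ge\kappa'x_0$. Combine
this with \eqref{phase1}, and let $N\to\infty$ and $\beta'\uparrow\beta$.
\end{proof}


\subsection{Necessary and sufficient criterion}

The exponent in Theorem~\ref{th:exponent} tends to infinity as
$\sin\beta\uparrow1$. To decide what happens at the threshold, define $q$ by
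\begin{equation}
\label{q}
\log b(r)=\bigl(1-2q(\log\log r)\bigr)\sqrt{8\rho\tau\log r},\qquad r>1.
\end{equation}
We need to know that errors of order $\sigma^{-3}$ do not affect Wintner's
criterion.

\begin{lemma}
\label{lem:Riccati}
Let $p$ be continuous, with $p(\sigma)\ge1/(4\sigma^2)$ for large $\sigma$.
\begin{enumerate}
\item[(a)] If $\chi'+\chi^2+p\le C\sigma^{-3}$ has a $C^1$ solution on a
half-line, for some $C\ge0$, then $p$ is nonoscillatory.
\item[(b)] If $p$ is nonoscillatory, then $\chi'+\chi^2+p\le-\sigma^{-3}$ has
a $C^1$ solution on a half-line with $\sigma\chi(\sigma)\to1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be as in (a), and put $X(x)=e^x\chi(e^x)$. For large $x$,
$X'\le-(X-\frac12)^2+Ce^{-x}$. Hence $X+Ce^{-x}$ is nonincreasing, and $X$
has a limit in $[-\infty,\infty)$. The limit $-\infty$ would give
$X'\le-X^2/2$ for large $x$, and thus blow-up at a finite $x$. A finite limit
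can only be $1/2$. So $\sigma\chi\to1/2$. For
$\tilde\chi=\chi+M\sigma^{-2}$ with $M=C+2$, we obtain
\[
\tilde\chi'+\tilde\chi^2+p
\le\bigl(C-2M+2M\sigma\chi+M^2/\sigma\bigr)\sigma^{-3}
=(-2+o(1))\sigma^{-3}.
\]
Now (a) follows from Lemma~\ref{lem:Wintner}. For (b), that lemma provides a
$\chi$ with $C=0$, and $\tilde\chi$ has the stated properties.
\end{proof}

\begin{theorem}
\label{th:iff}
Let $a$ and $b$ be gains.
\begin{enumerate}
\item[(i)] Let $0<T<\infty$. Then $\varepsilon_*(\xi,T)<\infty$ for every
$\xi>0$ if and only if \eqref{O} holds.
\item[(ii)] Assume that $a(r)/\log r$ and $\sigma^2q(\sigma)$ are monotone for
large $r$ and large $\sigma$. Then $\varepsilon_*(\xi)<\infty$ for every
$\xi>0$ if and only if \eqref{O} holds and the equation
\[
\varphi''+q(\sigma)\varphi=0
\]
is oscillatory.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is the classical Osgood test adapted to \eqref{sys}. Sufficiency
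follows from Theorem~\ref{th:steps}. Suppose that \eqref{O} fails and that
$u^\xi$ exists on $[0,T]$. Put
\[
L_j=2^{j-1}e^{-\rho T}\xi,\qquad s_0=0,\qquad
s_{j+1}=s_j+\bigl(2e^{\rho T}\Gamma(\alpha+1)/a(L_j)\bigr)^{1/\alpha}.
\]
We have $\sum_ja(L_j)^{-1/\alpha}\le(\log2)^{-1}
\int_{L_0/2}^\infty r^{-1}a(r)^{-1/\alpha}\dd r$. Hence, for large $\xi$, all
$s_j$ are less than $T$. By \eqref{ext} and induction, $u\ge L_j$ on
$[s_j,T]$ for every $j$, which is impossible. So
$\varepsilon_*(\xi,T)=\infty$ for large $\xi$.

For part (ii), say that a continuous function $p$ is of \emph{Euler type} if,
for large $\sigma$, $\sigma^2p(\sigma)$ is nonincreasing and at least $1/4$.
Such a $p$ is eventually decreasing and is $O(\sigma^{-2})$. We prove two
claims, neither of which uses the monotonicity assumptions in (ii).
\begin{enumerate}
\item[(A)] Suppose that \eqref{O} holds, that $a(r)=O(\log r)$, and that
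eventually $q\ge p$ for an oscillatory $p$ of Euler type. Then
$\varepsilon_*(\xi)<\infty$ for all $\xi$.
\item[(B)] Suppose that eventually $q\le p$ for a nonoscillatory $p$ of Euler
type. Then $u^\xi$ is unbounded for all large $\xi$.
\end{enumerate}

\emph{Step 1: the claims imply (ii).}
By (i), we may assume \eqref{O}. Since $1/\alpha>1$, the monotone function
$a(r)/\log r$ cannot then tend to infinity, so $a(r)=O(\log r)$. If
$\lim\sigma^2q>1/4$, then $q$ is oscillatory, and (A) applies with
$p=c/\sigma^2$ for some $c>1/4$. If eventually $\sigma^2q\le1/4$, then $q$ is
nonoscillatory, and (B) applies with $p=1/(4\sigma^2)$. In the remaining
case, $\sigma^2q$ is eventually nonincreasing with limit $1/4$, and one of
the two claims applies with $p=q$.

\emph{Step 2: a change of variables.}
Let $V(s)>0$ be $C^1$ for large $s$, with $V'>0$ and $V\to\infty$. Take
$\sigma=\log V$ as independent variable, and define $z$ and $\chi$ by
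\begin{equation}
\label{chi}
z=\frac{\rho s}{\sqrt{2\rho\tau V}}=1-2\chi(\sigma).
\end{equation}
Then $2\,\mathrm{d}z/\mathrm{d}\sigma+z=\sqrt{2\rho\tau V}/(\tau V')$. For any
function $P$, the right side of the inequality
\begin{equation}
\label{Lienard}
\tau V'\le\bigl(1-2P(\log V)\bigr)\sqrt{8\rho\tau V}-\rho s
\end{equation}
equals $\sqrt{2\rho\tau V}\,(1+2\chi-4P)$. Therefore \eqref{Lienard} is
equivalent to
\begin{equation}
\label{Ricc}
1+2\chi-4P>0\qquad\text{and}\qquad
-\chi'\ge\frac{\chi^2+P(1-2\chi)}{1+2\chi-4P}.
\end{equation}

\emph{Step 3: proof of (A).}
Let $W$ solve \eqref{ODE} with $G=H+\rho\tau/2$ and
$R=\max\{1,\log(\xi/\delta_0)\}$. By Lemma~\ref{lem:ODE}, it is enough to
show that $W$ is bounded. For $w\ge1$ we have $G(w)\le C\sqrt w$ and
$K(w)\le Cw^{1/\alpha}$.

We first show that the last term of \eqref{ODE} is negligible. Let
$\Phi(w)=\int_1^w\dd v/(K(v)+v)$. Since $K$ is nondecreasing, \eqref{O} gives
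$\sum_j2^j/K(2^j)=\infty$. Hence $\sum_j2^j/(K(2^j)+2^j)=\infty$, that is,
$\Phi(\infty)=\infty$. Moreover,
\[
\frac{\mathrm d}{\mathrm ds}\Phi(W)\le CW^{-1/2}+\gamma.
\]
So $W$ is global. The inequality $W(s)\ge s^4$ cannot hold for all large $s$,
because the right side above would then be integrable and $W$ would be
bounded. At any large $s$ with $W(s)=s^4$, we have
$W'(s)\le Cs^2+C\gamma(s)s^{4/\alpha}<4s^3$. It follows that $W(s)<s^4$ for
all large $s$. Thus $g=\gamma K(W)$ decays exponentially.

Suppose that $W\to\infty$. The function
$\widetilde W(s)=W(s)+\int_s^\infty g$ satisfies
$0\le\tau\widetilde W'\le(G(\widetilde W)-\rho s)^+$. If
$G(\widetilde W(s))<\rho s$ at some $s$, then $\widetilde W$ is constant for
as long as this inequality holds, and so it holds forever. That would make
$W$ bounded. Hence $\rho s\le G(\widetilde W(s))\le G(W(s)+1)$ for large $s$.
Consequently, $V=W+1$ satisfies
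\[
0<\tau V'\le G(V)+1-\rho s\qquad\text{for large }s.
\]
Since $G(w)+1-\log b(e^w)$ is constant and $q\ge p$, relation \eqref{q} shows
that \eqref{Lienard} holds for large $s$ with $P=p-\sigma^{-3}>0$. So
\eqref{Ricc} holds.

From $z>0$ and \eqref{Ricc}, we get $|\chi|<1/2$ and $-\chi'>\chi^2/2$. Thus
$\chi$ decreases strictly to a limit, which must be $0$. In particular
$\chi>0$ and $(1/\chi)'\ge1/2$, so $\chi=O(1/\sigma)$. As $P=O(\sigma^{-2})$,
inequality \eqref{Ricc} now gives $\chi'+\chi^2+p\le C\sigma^{-3}$. By
Lemma~\ref{lem:Riccati}(a), $p$ is nonoscillatory, a contradiction.

\emph{Step 4: proof of (B).}
The function $p(\sigma-1)$ is nonoscillatory and eventually at least
$1/(4\sigma^2)$. Put $P(\sigma)=p(\sigma-1)+\sigma^{-3}$.
Lemma~\ref{lem:Riccati}(b) provides $\chi$ with $-\chi'\ge\chi^2+P$ and
$\sigma\chi\to1/2$. For large $\sigma$ we have $2P\le\chi<1/2$, so
\eqref{Ricc} holds. The function
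$s(\sigma)=(1-2\chi(\sigma))\sqrt{2\tau e^\sigma/\rho}$ has a positive
derivative and tends to infinity. Invert it and put $V(s)=e^{\sigma(s)}$.
Then \eqref{chi} holds, and hence so does \eqref{Lienard}. Also,
$V(s)\sim\rho s^2/(2\tau)$.

Let $V_k=V(k\tau)$. For large $w$, the function
$(1-2P(\log w))\sqrt{8\rho\tau w}$ is increasing and $0<1-2P(\log w)<1$.
Integrating \eqref{Lienard} and using \eqref{incr}, we get, for large $k$,
\[
V_{k+1}-V_k\le\bigl(1-2P(\log V_{k+1})\bigr)\sqrt{8\rho\tau V_k}
+4\rho\tau-\rho\tau k.
\]
For large $k$ we also have $\log V_{k+1}-1\le\log V_k$, so that
$p(\log V_{k+1}-1)\ge p(\log V_k)\ge q(\log V_k)$. By \eqref{q},
\[
V_{k+1}\le V_k+\log b(e^{V_k})-\rho\tau k+4\rho\tau
-\frac{2\sqrt{8\rho\tau V_k}}{(\log V_{k+1})^3}.
\]
The last fraction is of order $k/(\log k)^3$. Hence there is $k_0$ such that
$V_k$ satisfies the reverse of \eqref{lowrec}, with $N=0$, for all $k\ge k_0$.

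Let $\log(\xi/2)\ge V_{k_0}$. If $u^\xi$ is not global, it is unbounded. If it
is global, use Lemma~\ref{lem:lower} with $N=0$, so that $x_0=\log(\xi/2)$.
Since $\rho\tau k+2\alpha\log(k+2)$ increases with $k$, induction gives
$x_k\ge V_{k+k_0}\to\infty$.
\end{proof}

\begin{remark}
The monotonicity assumptions in (ii) hold whenever $a$ and $b$ are, for large
$r$, logarithmico-exponential functions in the sense of Hardy, because all
such functions are eventually monotone \cite{Hardy}.
\end{remark}

The location of the threshold does not depend on these assumptions.

\begin{corollary}
\label{cor:threshold}
Let $a$ and $b$ be gains. If
$\limsup_{r\to\infty}\log b(r)/\sqrt{\log r}<\sqrt{8\rho\tau}$, then
$\varepsilon_*(\xi)<\infty$ for every $\xi$ if and only if \eqref{O} holds.
If $b(r)\ge\exp\sqrt{8\rho\tau\log r}$ for all large $r$, then
$\varepsilon_*(\xi)=\infty$ for all large $\xi$.
\end{corollary}

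\begin{proof}
In the first case, \eqref{bcond} holds for some $\beta<\pi/2$ and all large
$R$. Under \eqref{O}, condition \eqref{freecrit} then holds for large
$\varepsilon$. The necessity of \eqref{O} follows from
Theorem~\ref{th:iff}(i). In the second case, $q\le0$ eventually, and claim
(B) applies with $p=1/(4\sigma^2)$.
\end{proof}


\section{Illustrative Examples}
\label{sec:4}

The first example satisfies the hypotheses of \cite{ZT}, so the criteria can
be compared directly.

\begin{example}
Take $\alpha=1/2$, $\rho=\tau=1$, the Euclidean norm on $\mathbb{R}^2$, and
\[
A=\begin{pmatrix}0&0.4\\-0.4&0\end{pmatrix},\qquad
B=\begin{pmatrix}49.9&0\\0&-10\end{pmatrix},\qquad
f(t,u,v)=0.1(\sin u+\sin v),
\]
where the sine acts on each component. Then $\|A\|+L_f=1/2$ and
$\|B\|+L_f=50$. With $\delta_0=1/10$, $\delta_1=1/3$ and $\delta_2=1/2$, the
logarithm of the left side of \eqref{Lipcrit} is at most
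\[
\log10+\frac98+\sum_{k=0}^4(\log100-k)<16.5.
\]
So the system is finite time stable on every interval as soon as
$\log(\varepsilon/\xi)\ge16.5$. The constant $\varPsi$ of
\cite[Theorem~1]{ZT} is about $1.08\times10^5$ here, and that theorem needs
$\log(\varepsilon/\xi)\ge\varPsi T/3>35000\,T$. Since
$E_{1/2}(x)\ge e^{x^2}$ for $x\ge0$, the criterion \cite[Theorem~2]{ZT} needs
$\log(\varepsilon/\xi)>2550\,T$.
\end{example}

In the second example the nonlinearity is not globally Lipschitz, and the
criteria of \cite{ZT,ZT2} do not apply.

\begin{example}
Take $\alpha=1/2$, $\rho=1$ and $\tau=1/2$, so that $\sqrt{8\rho\tau}=2$.
Consider the scalar equation
\[
{}^T\!D_0^{1/2,\,1}y(t)=e^{-t}\Bigl(y(t)\sqrt{\log(e+|y(t)|)}
+b\bigl(|y(t-\tfrac12)|\bigr)\,y(t-\tfrac12)\Bigr).
\]
Here $a(r)=\sqrt{\log(e+r)}$ satisfies \eqref{O}, and $a_0=1$. For positive
constant data the equation is \eqref{ext}, so our lower bounds apply to it.

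First let $b(r)=\exp(c\sqrt{(\log r)^+})$ with $c\ge0$. By
Corollary~\ref{cor:threshold} and Remark~\ref{rem:decay}, every solution
decays exponentially if $c<2$. If $c\ge2$, all solutions are still global by
Theorem~\ref{th:steps}, but those with large positive constant data are
unbounded by claim (B). For $c=1$ we have $\beta=\pi/6$, and
Theorem~\ref{th:exponent} gives
\[
\varepsilon_*(\xi)=\xi^{\nu+o(1)},\qquad
\nu=\exp\left(\frac12+\frac{2\pi}{3\sqrt3}\right)\approx5.52.
\]

Next let $\mu\ge0$, and let $b$ be a gain that satisfies, for large $r$,
\[
\log b(r)=2\sqrt{\log r}\left(1-\frac{1}{2\sigma^2}
-\frac{\mu}{\sigma^2(\log\sigma)^2}\right),\qquad\sigma=\log\log r.
\]
Then $q=1/(4\sigma^2)+\mu/(2\sigma^2(\log\sigma)^2)$. The substitution
$\varphi=\sqrt\sigma\,\psi(x)$, $x=\log\sigma$, turns $\varphi''+q\varphi=0$
into $\psi''+\mu\psi/(2x^2)=0$. By Lemma~\ref{lem:Wintner} and claims (A) and
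(B), all solutions of the delay equation are bounded if and only if
$\mu>1/2$.
\end{example}


\section{Conclusion}
\label{sec:5}

Finite time stability of the tempered delay system of \cite{ZT} requires
neither a global Lipschitz constant nor a bound that grows with the horizon.
In the worst case over a class of gains, the admissible growth in the present
state is governed by the Osgood condition, which involves only $\alpha$. The
threshold for the delayed state is $r\exp\sqrt{8\rho\tau\log r}$. It involves
only the product $\rho\tau$, and it rises as the delay gets longer. We also
found the exact exponent of the best bound for gains with the asymptotics of
Theorem~\ref{th:exponent}, and a complete characterization under the
monotonicity assumptions of Theorem~\ref{th:iff}(ii).

The proofs rely on the factor $e^{-\rho t}$ on the right side of \eqref{sys},
and we do not claim that the constants in Theorems~\ref{th:steps}
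and~\ref{th:free} are optimal for a fixed $\xi$. It remains to treat critical
gains without the monotonicity assumptions, time-varying delays, and
nonlinearities that contain products of the present and the delayed state.


\end{document}
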